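# Simulating any statistical query learner with a convex pairwise risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient way to predict probabilities is to minimize one convex objective over pairs of examples, and then calibrate the resulting scores. We show that objectives over pairs can replace *any* statistical query algorithm, however adaptive. If the algorithm makes $T$ queries of tolerance $\tau$ on a finite domain $\mathcal Z$, there is a pairwise loss, with convex risk under every distribution, whose approximate minimizers decode to valid outputs of the algorithm. The dimension, Lipschitz constant and inverse accuracy are polynomial in $T$, $1/\tau$ and $\log|\mathcal Z|$. The loss on an individual pair need not be convex, and requiring this can force exponentially fine accuracy. As a consequence, one convex minimization followed by one isotonic regression learns every single-index model with bounded features, bounded weights and a Lipschitz monotone link. The polynomials are large, so these results concern expressive power rather than speed.

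## 1. Introduction

The standard tools for estimating class probabilities, such as logistic regression, minimize a convex loss. Their weakness is that they fix the link function in advance. Menon et al. (2012) proposed instead to minimize a convex ranking loss over pairs of examples, and then learn the link by a single isotonic regression. They contrasted this with the Isotron (Kalai & Sastry, 2009), which has provable guarantees but must alternate between the weights and the link. The contrast raises a general question. When can a procedure that repeatedly consults the data, and adapts to what it sees, be replaced by one convex objective over pairs?

In this paper, we show that this is always possible at polynomial cost, provided that the procedure uses only approximate averages of the data, that is, *statistical queries*. On a finite domain, one loss and one decoder work for all distributions simultaneously (Theorem 1). On an arbitrary domain, a randomly drawn loss works for each distribution with high probability, and the algorithm's output appears exactly as a block of coordinates of the minimizer (Theorem 2). For single-index models with a Lipschitz link, this gives a two-step procedure of the kind Menon et al. sought, with no assumption on the features beyond boundedness (Theorem 3).

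Our objective is convex on every training set, but its individual terms need not be, and it uses pairs with equal labels. We show that neither feature can be dropped from the general theorem. The loss has the algorithm built into it, and we claim no gain in running time.

Section 2 gives the definitions, and Section 3 analyzes the limits of the usual convex losses. Section 4 constructs our loss, proves the simulation theorems and discusses earlier work. Section 5 returns to probability estimation.

Our notation is as follows. An example is $z=(x,y)\in\mathcal Z$ with $y\in\{0,1\}$, and $\eta(x)=\Pr[y=1\mid x]$. For a distribution $P$ we write $P\phi=\mathbb E_{z\sim P}\,\phi(z)$, and $P_n$ is the empirical distribution of $n$ iid draws. Unmarked norms are Euclidean, $\mathbb B^d$ is the unit ball, and $(t)_+=\max(t,0)$. Running times count real arithmetic operations, including square roots and rounding.

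## 2. Background and motivation

Our motivating problem is the *single-index model*
$$\eta(x)=u(\langle w^*,x\rangle),\qquad x,w^*\in\mathbb B^d, \tag{1}$$
where the unknown link $u:[-1,1]\to[0,1]$ is nondecreasing and $L$-Lipschitz, with $L\ge1$. The distribution of $x$ is arbitrary. We judge a linear ranker by its error after the best monotone calibration,
$$\operatorname{Err}(w)=\inf_{f}\ \mathbb E\big(f(\langle w,x\rangle)-\eta(x)\big)^2,$$
where $f$ ranges over nondecreasing maps into $[0,1]$. We would like to make this small by minimizing a loss of the following kind.

**Definition 1.** A *pairwise loss* is a function $\ell(\theta;z,z')$, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^N$. Its *risk* and *regret* are
$$R_P(\theta)=\mathbb E_{z,z'\sim P}\,\ell(\theta;z,z'),\qquad \operatorname{reg}_P(\theta)=R_P(\theta)-\min_\Theta R_P,$$
with $z,z'$ independent. The loss is *risk-convex* if $R_P$ is convex for every $P$, and *termwise convex* if every $\ell(\cdot\,;z,z')$ is convex. Its *size* is the largest of $N$, $\max_\Theta\|\theta\|$, $\sup|\ell|$ and its Lipschitz constant in $\theta$.

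Risk-convexity is what optimization needs. In particular, it makes the training objective $R_{P_n}(\theta)=n^{-2}\sum_{i,j}\ell(\theta;z_i,z_j)$ convex on every data set.

For familiar losses the two notions coincide, once $\ell$ is symmetrized in $z,z'$. For a pointwise loss, take $P$ to be a point mass. For a bipartite ranking loss, which vanishes when $y=y'$, take $P$ uniform on one positive and one negative example.

The procedures we simulate are those of Kearns (1998).

**Definition 2.** A *statistical query (SQ) algorithm* with $T$ queries assigns a query $\phi_h:\mathcal Z\to[0,1]$ to each sequence $h$ of fewer than $T$ real answers, and an output $w_h\in\mathbb B^d$ to each sequence of $T$ answers. We call such sequences *transcripts*. A full transcript $h$ is *$\tau$-valid* for $P$ if $|h_t-P\phi_{h_{<t}}|\le\tau$ for all $t$. The algorithm has *tolerance* $\tau$ if its guarantee holds for every $\tau$-valid transcript.

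Any hypothesis with a finite description can be encoded as a vector $w_h$, and a randomized algorithm is covered by first drawing its coins. The model includes inexact gradient descent on nonconvex losses with bounded gradients. It also includes the learning of halfspaces under random classification noise (Blum et al., 1998).

## 3. Analysis of termwise convex losses

We describe two failure modes. They explain the form of our construction, which does not depend on their proofs.

### 3.1. A ranking loss on linear scores

Menon et al. (2012, Section 4.3) argue that minimizing $\mathbb E[y(1-y')\varphi(\langle w,x-x'\rangle)]$ gives an optimal ranker whenever the single-index model is correct. As with pointwise losses (Li & Duan, 1989), this needs assumptions on the features.

**Proposition 1.** *Let $\varphi$ be convex and twice continuously differentiable, with $\varphi'(0)<0<\varphi''(0)$. There is an instance of (1) in $\mathbb R^2$ on which the minimizer $w$ of this risk has $\operatorname{Err}(w)>0$.*

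*Proof.* Up to rescaling, let $x$ be uniform on $(-1,0),(0,0),(\frac12,1),(1,0)$. Let $\eta=\frac12+\epsilon g$, where $g$ takes the values $0,1,2,8$. This is increasing in the first coordinate.

At $w=0$, the gradient of the risk is $\epsilon\varphi'(0)\operatorname{Cov}(x,g)$. When $\epsilon=0$, its Hessian there is $\frac12\varphi''(0)\operatorname{Cov}(x)\succ0$. By the implicit function theorem, $w/\epsilon$ tends to a positive multiple of the least squares slope of $g$ on $x$ as $\epsilon\to0$. The least squares fitted values are $-1,3,2,7$. So the middle two points are misranked for small $\epsilon>0$. □

### 3.2. Arbitrary termwise convex losses

Extra parameters and an arbitrary decoder do not make termwise convex losses universal. We show this with a chain of the masked parities of Kasiviswanathan et al. (2011).

Let $s$ be even, and let $x=(t,i,a)$ be uniform on $[s]\times[s]\times\{0,1\}^s$. Given keys $\kappa_1,\dots,\kappa_s\in\{0,1\}^s$ and $\kappa_0=0$, put
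$$\eta(t,i,a)=\tfrac12+\tfrac14(-1)^{\kappa_{t,i}+\langle\kappa_{t-1},a\rangle}.$$
Once $\kappa_{t-1}$ is known, one query of tolerance $1/(5s^2)$ reveals $\kappa_{t,i}$. Thus $s^2$ queries recover $\eta$.

**Proposition 2.** *Let $\ell$ be termwise convex and $1$-Lipschitz on $\Theta\subseteq\mathbb B^N$, with $N$ arbitrary. Let $\theta\mapsto\hat\eta_\theta$ be any map to $[0,1]$-valued predictors. Both may be random, independently of the keys. Suppose that for all keys, with probability at least $0.99$, every $\theta$ of regret at most $\beta$ has $\mathbb E(\hat\eta_\theta-\eta)^2\le0.01$. Then $\beta\le2^{-\Omega(s)}$.*

*Proof.* Fix the loss, extend each term to a convex $1$-Lipschitz function on $\mathbb R^N$, and draw the keys uniformly. Let $\rho\in[\frac12,\frac32]$ be the density of $P$ relative to the uniform distribution. Let $\rho_t$ equal $\rho$ where the first coordinate of $x$ is at most $t$, and $1$ elsewhere. Write $\nu$ for the uniform distribution on pairs, $D=\rho\otimes\rho$ and $D_t=\rho_t\otimes\rho_t$.

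We run an inexact form of the relatively smooth gradient method (Lu et al., 2018). Start at any $\theta_0$, with subgradients $\Phi_0(z,z')$ of the terms. Let $\theta_t$ minimize
$$3\nu[\ell(\theta)]-\langle\nu[(3-D_t)\Phi_{t-1}],\theta\rangle$$
over $\Theta$, and let $\Phi_t(z,z')$ be subgradients at $\theta_t$ that certify optimality. Inductively, $\theta_t$ and $\Phi_t$ depend only on $\kappa_1,\dots,\kappa_t$.

Put $e_t=\|\nu[(D-D_t)\Phi_{t-1}]\|$, and note that
$$D-D_t=(\rho-\rho_t)\otimes\rho+\rho_t\otimes(\rho-\rho_t).$$
On a block $r>t$, the function $\rho-\rho_t$ is $\pm\frac12$ times the character $(-1)^{\langle\kappa_{r-1},a\rangle}$. The key $\kappa_{r-1}$ is uniform and independent of $\Phi_{t-1}$. By Parseval's identity, a random Fourier coefficient of a function with values in $\mathbb B^N$ has expected norm at most $2^{-s/2}$. Applying this with all variables but $a$ fixed gives $\mathbb Ee_t\le\frac32\,2^{-s/2}$.

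Let $\theta^*$ minimize $R_P$, and let $\Delta_t=\ell(\theta^*)-\ell(\theta_t)-\langle\Phi_t,\theta^*-\theta_t\rangle\ge0$. Optimality of $\theta_t$ gives
$$\operatorname{reg}_P(\theta_t)+3\nu\Delta_t\le\nu\Big[(3-D)\big(\ell(\theta^*)-\ell(\theta_t)-\langle\Phi_{t-1},\theta^*-\theta_t\rangle\big)\Big]+2e_t .$$
By termwise convexity the inner bracket is at most $\Delta_{t-1}$, and $0\le3-D\le\frac{11}4$. So the right side is at most $\frac{11}{12}\cdot3\nu\Delta_{t-1}+2e_t$. Since $\Delta_0\le4$,
$$\mathbb E\operatorname{reg}_P(\theta_{s/2})\le12\,(11/12)^{s/2}+36\cdot2^{-s/2}.$$

Given the first $s/2$ keys, each value of $\eta$ on the later blocks is equally likely to be $\frac14$ or $\frac34$. The predictor decoded from $\theta_{s/2}$ therefore has expected squared error at least $1/32$. Averaging over the loss and using Markov's inequality, $1/32\le0.02+\mathbb E\operatorname{reg}_P(\theta_{s/2})/\beta$. □

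## 4. Extracting a convex risk from an algorithm

We write the run of an algorithm as a linear system whose coefficients are expectations. A squared residual of this system is an expectation over a *pair* of examples, and is convex in the unknowns. There are exponentially many unknowns, so the main task is to compress them while keeping both properties.

Fix an SQ algorithm with $T$ queries and tolerance $\tau\in(0,1]$, and fix $\delta\in(0,1)$. In this section, evaluating $\phi_h(z)$ or $w_h$ counts as one step. Set
$$J=\lceil2/\tau\rceil,\quad M=\lceil T/\delta\rceil,\quad\gamma=\frac1{4JM},\quad m=\lceil\gamma^{-2}\ln(24T)\rceil,$$
$$S=T(m+1)^2,\quad\beta=\frac1{256S^2},\quad c=\frac\beta{16S^2}.$$

### 4.1. Statistical queries and linear equations

A *seed* consists of independent uniform draws $\omega_1,\dots,\omega_T$ from $\{0,\frac1M,\dots,\frac{M-1}M\}$. It defines rounding maps on $[0,1]$,
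$$r_t(v)=\frac{\lfloor Jv+\omega_t\rfloor+\frac12-\omega_t}{J}.$$
Each takes at most $J+1$ values and moves its argument by at most $\tau/4$. From now on, the $t$-th entry of a transcript is a value of $r_t$. Let $\mathcal F$ be the set of queries arising over all seeds and transcripts, so that $|\mathcal F|\le((J+1)M)^T$.

The *reference transcript* of $P$ is given by $h^*_t=r_t(P\phi_{h^*_{<t}})$. The seed is *good* for $P$ if, for every $t$, the number $J\,P\phi_{h^*_{<t}}+\omega_t$ is at distance at least $1/(2M)$ from the integers.

We answer each query by tossing $m$ coins, which defines a Markov chain. Its states are triples $(h,j,i)$ with $|h|<T$ and $0\le i\le j\le m$, together with *final* states $(h,0,0)$ with $|h|=T$. It starts at $o=(\emptyset,0,0)$. On reading a fresh example $z$, it moves as follows.

- From $(h,j,i)$ with $j<m$, it goes to $(h,j+1,i+1)$ with probability $\phi_h(z)$, and otherwise to $(h,j+1,i)$.
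- From $(h,m,i)$, it appends $r_{|h|+1}(i/m)$ to $h$ and resets both counters.

The chain stops at a final state. Write $Q_z(a,b)$ for its transition probabilities, and $\pi_a$ for the probability of visiting $a$ when the examples come from $P$.

**Proposition 3.**

*(a) For every seed and every $P$, a final state $b$ with $\pi_b>1/12$ has a $\tau/2$-valid transcript.*

*(b) For every $P$, the seed is good with probability at least $1-\delta$.*

*(c) Suppose the seed is good for $P'$, and $|P\phi-P'\phi|\le\gamma$ for all $\phi\in\mathcal F$. Then under $P$ the chain ends at the reference transcript of $P'$ with probability at least $11/12$.*

*Proof.* After $m$ tosses for the query $\phi_h$, the count $i$ is binomial with mean $mP\phi_h$. By Hoeffding's inequality, $|i/m-P\phi_h|\ge\gamma$ has probability at most $1/(12T)$.

An answer that errs by more than $\tau/2$ requires such a deviation, which proves (a). In (c), if there is no such deviation then $i/m$ is strictly within $2\gamma$ of $P'\phi_h$, and so rounds to the reference answer. A union bound over the queries proves (c). For (b), once $\omega_1,\dots,\omega_{t-1}$ are fixed, at most one of the $M$ values of $\omega_t$ is bad. □

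For $b\ne o$, let $I_b$ consist of $b$ and its immediate predecessors. We use three facts about the chain.

- Each $I_b$ has at most $m+2\le S$ elements, and each state lies in at most three of these sets.
- Each state can be reached from at most $S$ states, itself included, since their transcripts are prefixes of its own.
- A run visits $T(m+1)+1$ states, so $\sum_a\pi_a\le S$.

Define $k_b(z)\in\mathbb R^{I_b}$ to have entry $1$ at $b$ and entry $-Q_z(a,b)$ at each predecessor $a$. Then $\|k_b(z)\|^2\le\|k_b(z)\|_1\le S$, and $\pi$ solves
$$\pi_o=1,\qquad\langle Pk_b,\pi_{I_b}\rangle=0\quad(b\ne o). \tag{2}$$

### 4.2. Compressing the unknowns

We represent the states by nearly orthogonal vectors, following DeVore (2007). Encode them as distinct strings of $B=O(T\log(J+1)+\log m)$ bits. Let $q$ be the least prime with
$$(1+\ln q)\sqrt{B/q}\le c/S^2. \tag{3}$$
Read the string of $a$ as the coefficients of a polynomial $f_a$ over $\mathbb F_q$. Let $v_a\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of $f_a$. These are unit vectors, and for $a\neq b$,
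$$0\le\langle v_a,v_b\rangle\le\mu:=B/q\le c^2/(2S^4).$$

Our parameter is a vector $\xi\in\mathbb R^{q^2}$ with $\|\xi\|\le S$, and $p_a=\langle v_a,\xi\rangle$ is its guess for $\pi_a$. Call $a$ *heavy* if $|p_a|>c/S$.

**Proposition 4.** *For every such $\xi$, there are at most $2S^4/c^2$ heavy states, and they can be listed in polynomial time.*

*Proof.* Suppose there are $H$ heavy states. With suitable signs,
$$Hc/S\le\Big\langle\sum\pm v_a,\xi\Big\rangle\le S\sqrt{H+H^2\mu},$$
which gives the bound.

To list them we use the theorem of Guruswami and Sudan (1999): given any $E\subseteq\mathbb F_q^2$, all polynomials of degree at most $B$ whose graphs contain more than $\sqrt{B|E|}$ points of $E$ can be found in time polynomial in $q$ and $B$. Apply this to each of the at most $q^2$ nonempty sets $E_\lambda=\{e:|\xi_e|>\lambda\}$. If $f_a$ is never found, then
$$\sqrt q\,|p_a|\le\int_0^S\sqrt{B|E_\lambda|}\,d\lambda\le\sqrt B\int_0^S\min(q,S/\lambda)\,d\lambda=\sqrt B\,S(1+\ln q).$$
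By (3), $a$ is then not heavy. □

Exponentially many $p_a$ may be small but nonzero, so we must switch off the equations that involve only small values. Thresholding the residual would destroy its quadratic dependence on $P$. Thresholding each $p_a$ would destroy convexity. The following *gate* avoids both problems. For vectors $p,k,k'$ of equal dimension, let
$$\Gamma(p;k,k')=\Big(1-\frac c{\|p\|}\Big)_+\Big(\langle k,p\rangle\langle k',p\rangle+2Sc\|p\|\Big),$$
with value $0$ at $p=0$. We say the gate is *open* when $\|p\|>c$.

**Proposition 5.** *If $\|k\|^2\le S$, then $p\mapsto\Gamma(p;k,k)$ is nonnegative and convex.*

*Proof.* Let $g(p)=2S\|p\|-\langle k,p\rangle^2/\|p\|$, with $g(0)=0$. At $p\ne0$, write $e=p/\|p\|$, and let $v_\perp$ be the part of a direction $v$ orthogonal to $e$. The second derivative of $g$ along $v$ is
$$\frac{(2S+\langle k,e\rangle^2)\|v_\perp\|^2-2\langle k,v_\perp\rangle^2}{\|p\|}\ge0 .$$
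On lines through the origin, $g(tv)=|t|g(v)$ with $g(v)\ge0$. Hence $g$ is convex, and so is
$$\langle k,p\rangle^2+c\,g(p)-2Sc^2 .$$
This function is negative at $0$, and elsewhere equals $(1-c/\|p\|)(\langle k,p\rangle^2+2Sc\|p\|)$. Its positive part is therefore $\Gamma(p;k,k)$. □

### 4.3. Our proposal: gated residuals on pairs

For a given seed, the loss is
$$\ell(\xi;z,z')=(p_o-1)^2+\sum_{b\ne o}\Gamma\big(p_{I_b};k_b(z),k_b(z')\big). \tag{4}$$
The gate is affine in each of $k$ and $k'$, and $z,z'$ are independent. Therefore
$$R_P(\xi)=(p_o-1)^2+\sum_{b\ne o}\Gamma\big(p_{I_b};Pk_b,Pk_b\big). \tag{5}$$
This is where the second example is needed. Using one example twice would add the variance of each residual.

### 4.4. Justification of the loss

**Proposition 6.** *For every seed and every $P$:*

*(a) The loss (4) is risk-convex. Its size and evaluation time are polynomial in $T$, $1/\tau$ and $1/\delta$.*

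*(b) $\min R_P\le\beta$.*

*(c) If $R_P(\xi)\le6\beta$, then $|p_a-\pi_a|\le1/4$ for every state $a$.*

*Proof.* (a) Convexity follows from (5) and Proposition 5, since $p$ is linear in $\xi$.

An open gate involves a heavy state. By Proposition 4, only polynomially many gates are open at any $\xi$, and they can be found in polynomial time. Each gate is continuous, and where it is open its gradient in $p_{I_b}$ has norm at most $7S\|p_{I_b}\|$. The map $\xi\mapsto p_{I_b}$ has norm at most $\sqrt S$. So each term of (4) is bounded and Lipschitz, with constants polynomial in $S$. When we compare two values of $\xi$, only gates open at one of them contribute. This bounds the size.

For the other parts, write $e_o=p_o-1$ and $e_b=\langle Pk_b,p_{I_b}\rangle$ for the residuals of (2).

(b) Take $\xi=\sum_a\pi_av_a$, which has norm at most $S$. Then $|p_a-\pi_a|\le\mu S\le c/S$ for all $a$. It follows that every residual is at most $c$ in absolute value, and that $\|p_{I_b}-\pi_{I_b}\|\le c/2$.

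An open gate thus has $\|p_{I_b}\|\le2\|\pi_{I_b}\|_1$, and contributes at most
$$c^2+2Sc\|p_{I_b}\|\le(2S+1)c\,\|p_{I_b}\|\le2(2S+1)c\,\|\pi_{I_b}\|_1 .$$
Since $\sum_b\|\pi_{I_b}\|_1\le3S$, the risk is at most $c^2+6S(2S+1)c\le16S^2c=\beta$.

(c) Each term of (5) is nonnegative, hence at most $6\beta$. In particular $e_o^2\le6\beta$. If $\|p_{I_b}\|\ge2c$, then $e_b^2\le12\beta$, and otherwise $|e_b|\le2c\sqrt S$. So every residual is at most $4\sqrt\beta=1/(4S)$ in absolute value. Induction along the chain gives
$$p_b-\pi_b=\sum_ae_a\Pr[\text{the chain started at }a\text{ visits }b],$$
and at most $S$ terms of this sum are nonzero. □

We can now prove the main result.

**Theorem 1.** *Consider an SQ algorithm with $T$ queries and tolerance $\tau$ on a finite domain $\mathcal Z$. There are a risk-convex pairwise loss, a decoder and a number $\beta>0$ with the following property. For every distribution $P$ and every $\theta$ with $\operatorname{reg}_P(\theta)\le\beta$, the decoder maps $\theta$ to $w_h$ for some transcript $h$ that is $\tau/2$-valid for $P$.*

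*The decoder does not see the data. The size of the loss, $1/\beta$, and the time to evaluate the loss and the decoder are polynomial in $T$, $1/\tau$ and $\log|\mathcal Z|$.*

*Proof.* Take $\delta=1/2$ and $n_0=\lceil\gamma^{-2}\ln(2|\mathcal F|)\rceil$. By Hoeffding's inequality and a union bound, every $P$ is within $\gamma$, on all of $\mathcal F$, of some empirical distribution $P'$ on $n_0$ points. There are at most $|\mathcal Z|^{n_0}$ such $P'$.

Draw $\lceil n_0\log_2|\mathcal Z|\rceil+10$ independent seeds. By Proposition 3(b), with probability at least $1-2^{-10}$ every such $P'$ has a good seed among them. Fix seeds for which this holds. The loss is the sum of the corresponding copies of (4), each with its own vector $\xi$. The decoder lists the heavy states of every copy, picks any final state $(h,0,0)$ whose value of $p$ exceeds $1/2$, and returns $w_h$.

Suppose the total regret is at most $\beta$. The regrets of the copies add, so each copy has risk at most $2\beta$ by Proposition 6(b). By Proposition 6(c), each copy has $|p_a-\pi_a|\le1/4$ for all $a$.

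Proposition 3(c) now shows that some copy has a final state with $p_b\ge2/3$, so the decoder finds one. Any state it picks has $\pi_b>1/4$, and is $\tau/2$-valid by Proposition 3(a). The resource bounds follow from Propositions 4 and 6(a). □

On the problem of Section 3.2, this loss needs only regret $1/\operatorname{poly}(s)$, even after rescaling to be $1$-Lipschitz on the unit ball. Every termwise convex loss needs regret $2^{-\Omega(s)}$. So Theorem 1 fails for pointwise losses and for bipartite ranking losses.

If the seed stays random, we can remove both the decoder and the finite domain. Add a parameter $w\in\mathbb B^d$, and add to (4) the data-independent term
$$\beta\sum_{b=(h,0,0)\text{ final}}\big(\|w-w_h\|+6p_b-4\big)_+ . \tag{6}$$

**Theorem 2.** *On any domain, the sum of (4) and (6) is risk-convex, with size and evaluation time polynomial in $d,T,1/\tau,1/\delta$. For each $P$ the seed is good with probability at least $1-\delta$. When it is, the reference transcript $h^*$ is $\tau/2$-valid, and*
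$$\|w-w_{h^*}\|\le512\,S^2\operatorname{reg}_P(w,\xi)\qquad\text{for all }(w,\xi).$$
*In particular, every minimizer has $w=w_{h^*}$.*

*Proof.* Each summand of (6) is convex, nonnegative and Lipschitz. It vanishes when $p_b\le1/3$, so only heavy states contribute. This gives the first claim. The probability bound is Proposition 3(b), and $h^*$ is valid by its definition.

For a good seed, the state $b^*=(h^*,0,0)$ has $\pi_{b^*}\ge11/12$, and every other final state has $\pi_b\le1/12$. Whenever (5) is at most $6\beta$, Proposition 6(c) gives $2/3\le p_{b^*}\le5/4$, and $p_b\le1/3$ for the other final states. For every $w$, the term (6) then equals
$$\beta\big(\|w-w_{h^*}\|+6p_{b^*}-4\big).$$
With Proposition 6(b), this shows that the minimum total risk is at most $5\beta$.

If the total risk at $(w,\xi)$ is at most $6\beta$, then replacing $w$ by $w_{h^*}$ lowers it by exactly $\beta\|w-w_{h^*}\|$. Otherwise the regret is at least $\beta\ge\beta\|w-w_{h^*}\|/2$. In both cases $\|w-w_{h^*}\|\le(2/\beta)\operatorname{reg}_P(w,\xi)$. □

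**Finite samples.** Both theorems apply to $P_n$, since they hold for every distribution. If
$$n\ge2\tau^{-2}\ln(2|\mathcal F|/\delta'), \tag{7}$$
then with probability at least $1-\delta'$ all queries in $\mathcal F$ have $|P_n\phi-P\phi|\le\tau/2$. A transcript that is $\tau/2$-valid for $P_n$ is then $\tau$-valid for $P$. Up to logarithmic factors, (7) is $T/\tau^2$, the cost of answering each query on fresh data. The large polynomials affect only the optimization.

**Optimization.** Differentiating the root term and the open gates at a random pair gives an unbiased subgradient of (5). Indeed, the expectation of a closed gate is at its minimum, where $0$ is a subgradient. Projected stochastic gradient descent over pairs therefore reaches the required accuracy in polynomially many steps, from any starting point.

### 4.5. Comparison to existing results

Feldman et al. (2017) showed that stochastic convex optimization can be carried out with statistical queries, and used this to rule out convex relaxations of SQ-hard problems. Theorem 1 goes in the opposite direction. To our knowledge, no general simulation of SQ algorithms by a convex risk of bounded order, polynomial size and inverse polynomial accuracy was known. Little more can be hoped for when the distribution of $x$ is known. A pairwise risk can be minimized using queries on pairs, and in that setting these reduce to ordinary queries (Feldman & Ghazi, 2017).

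Several results show that convex surrogates fail on noisy halfspaces where other efficient methods succeed (Long & Servedio, 2010; Diakonikolas et al., 2019; 2020). Chornomaz et al. (2024) bound the dimension of general reductions to convex optimization. All of these concern termwise convex losses. By Theorem 1, an efficiently SQ-learnable problem admits no superpolynomial lower bound against risk-convex pairwise losses. Daniely and Feldman (2019) give a convex program that needs little adaptive access to labels, which is the phenomenon behind Proposition 2.

The closest simulation results are those of Abbe and Sandon (2020) and Abbe et al. (2021). They emulate learning algorithms by gradient descent on a specially built and initialized nonconvex model. There the computation takes place along the trajectory. Here it is stored in the minimizer, so the initialization and the optimizer do not matter.

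Several of our ingredients are borrowed. Estimating a squared residual from two independent samples is due to Baird (1995), and Casalaina-Martin et al. (2017) study losses on several observations. Impagliazzo et al. (2022) use randomly shifted rounding to make query answers reproducible. Harrow et al. (2009), among others, write the history of a computation as a well-conditioned linear system. Woodworth and Srebro (2016) build chains of convex terms, flattened near zero, along nearly hidden directions. Their flattening acts on the residual, and so would not give a pairwise loss here. The gate of Proposition 5 is what makes the compression possible.

## 5. Results for probability estimation

Narasimhan and Agarwal (2013) showed that isotonic regression turns a near-optimal ranker into accurate probabilities. The distribution-free methods of Kalai and Sastry (2009), Kakade et al. (2011) and Hu et al. (2024) obtain the ranker by refitting the link many times. We now obtain it from one convex risk. We first record an SQ version of the Isotron, whose analysis follows Kalai and Sastry.

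**Proposition 7.** *Let $\epsilon\in(0,1)$ and $K=\lceil11L/\epsilon\rceil$. There is an SQ algorithm whose queries are $K$-Lipschitz in $x$, and whose query count, inverse tolerance and running time are polynomial in $d$ and $K$. Under (1), its output $w$ satisfies $\mathbb E(f(\langle w,x\rangle)-\eta)^2\le\epsilon$ for some nondecreasing $K$-Lipschitz $f$ with values in $[0,1]$.*

*Proof.* Let $\alpha=1/K$ and $w_1=0$. In round $t=1,\dots,K^2$, let $\sigma$ be the unbiased random rounding of $\langle w_t,x\rangle$ to an adjacent multiple of $\alpha$. The round has three steps.

1. Query the $4K+2$ probabilities in the law of $(\sigma,y)$, raising any answer below the tolerance to the tolerance. This gives a positive measure within $\ell_1$ distance $\alpha$ of the true law.
2. Let $f_t$ be the isotonic regression of $y$ on $\sigma$ under this measure, and put $\hat y=f_t(\sigma)$.
3. Query a vector $g_t$ within $\alpha$ of $\mathbb E[(y-\hat y)x]$, and query $\mathbb E(y-\hat y)^2$ to within $\alpha$. Let $w_{t+1}$ be the projection of $w_t+\alpha g_t$ onto $\mathbb B^d$.

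Output the $w_t$ with the smallest estimated squared error. Each query averages over the rounding, and the coordinates of $g_t$ are rescaled to $[0,1]$. The queries are then $K$-Lipschitz, and tolerance $\alpha/(4K+2+2\sqrt d)$ suffices.

Extend $u$ to a nondecreasing $L$-Lipschitz map of $[-2,2]$ onto $[0,1]$, and let $\psi$ be a right inverse. Under the estimated measure, the isotonic residual is orthogonal to every function of $\hat y$, and has nonpositive inner product with $\sigma$. Under the true law, therefore,
$$|\mathbb E(y-\hat y)\psi(\hat y)|\le2\alpha,\qquad\mathbb E(y-\hat y)\langle w_t,x\rangle\le2\alpha .$$
Since $u$ is monotone and $L$-Lipschitz, and $\mathbb E[y\mid x,\sigma]=\eta(x)$,
$$\frac1L\,\mathbb E(\eta-\hat y)^2\le\mathbb E(y-\hat y)\big(\langle w^*,x\rangle-\psi(\hat y)\big)\le\langle g_t,w^*-w_t\rangle+6\alpha .$$

As $\|g_t\|\le2$, telescoping $\|w_t-w^*\|^2$ shows that $\langle g_t,w^*-w_t\rangle$ averages to at most $5\alpha/2$. Some round thus has $\mathbb E(\eta-\hat y)^2\le8.5L\alpha$. The selected round is worse by at most $2\alpha$, so its error is at most $\epsilon$.

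Finally, the linear interpolant $f$ of $f_t$ is $K$-Lipschitz and satisfies $f(\langle w_t,x\rangle)=\mathbb E[\hat y\mid x]$. Jensen's inequality finishes the proof. □

**Theorem 3.** *Fix $d$, $L\ge1$ and $\epsilon\in(0,1)$. There are a risk-convex pairwise loss, a decoder $\theta\mapsto w(\theta)$ and a number $\beta>0$, with size, running times and $1/\beta$ polynomial in $d,L,1/\epsilon$, such that the following hold for every $P$ satisfying (1).*

*(a) If $\operatorname{reg}_P(\theta)\le\beta$, then $\operatorname{Err}(w(\theta))\le\epsilon$.*

*(b) Take two independent samples of size $n\ge\operatorname{poly}(d,L,1/\epsilon,\log(1/\delta))$. From the first, compute any $\theta$ with empirical regret at most $\beta$. Let $\hat f$ be the isotonic regression of the labels on the scores $\langle w(\theta),x\rangle$ in the second, extended monotonically with values in $[0,1]$. With probability at least $1-\delta$,*
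$$\mathbb E\big(\hat f(\langle w(\theta),x\rangle)-\eta(x)\big)^2\le2\epsilon .$$

*Proof.* Let $\tau$ be the tolerance in Proposition 7. Round each coordinate of $x$ towards zero on a grid of mesh $\tau/(2K\sqrt d)$. This changes each query by at most $\tau/2$, and leaves a domain with $\log|\mathcal Z|=O(d\log(Kd/\tau))$. Apply Theorem 1 to the rounded examples, with tolerance $\tau/2$. The decoded transcript is $\tau$-valid for $P$, which proves (a).

For (b), the bound (7) gives $\operatorname{Err}(w(\theta))\le\epsilon$ with probability at least $1-\delta/2$. Condition on the first sample. For nondecreasing $f$ into $[0,1]$,
$$(y-f)^2=y(1-f)^2+(1-y)f^2,$$
and both $(1-f)^2$ and $f^2$ are mixtures of indicators of half-lines. Uniform convergence over half-lines, for each label, shows that empirical and true squared errors differ by $O(\sqrt{\log(2/\delta)/n})$ for all such $f$, with probability at least $1-\delta/2$. Isotonic regression minimizes the empirical error, so the claim follows. □

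With the random loss of Theorem 2, the ranker is itself a block of the parameter. For a good seed, the Lipschitz property of $f$ in Proposition 7 gives the regret bound
$$\operatorname{Err}(w)\le\epsilon+1024\,KS^2\operatorname{reg}_P(w,\xi)\qquad\text{for all }(w,\xi).$$

In both versions, isotonic regression is applied to the data once. Evaluating the loss still performs the Isotron's internal calculations, on numbers decoded from the parameter.

## 6. Conclusion and future work

We have shown that one convex risk over pairs of examples can simulate any statistical query algorithm with polynomial overhead, and that termwise convex losses cannot. In particular, the plan of Menon et al. (2012), one convex pairwise fit followed by one calibration, can be carried out for all bounded Lipschitz single-index models, though with a different loss from theirs.

Our loss is far too large to use. The main open problem is to find a risk-convex loss for single-index models that is small and has a direct statistical meaning. It would also be interesting to know whether convex pairwise risks can simulate queries on pairs when the feature distribution is unknown.
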